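# DIRECT SEARCH FOR DEFINABLE FUNCTIONS THAT NEED NOT BE DIRECTIONALLY LIPSCHITZIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vicente and Custódio proved that the Rockafellar derivative is nonnegative along a refining direction of a direct-search method. They assumed that the function is directionally Lipschitzian and that the function values converge to the value at the limit point. The known ways of enforcing the second hypothesis add a step that samples at a nonvanishing distance from the iterates.

We study an instance of their algorithm with no search step. It polls at random, repeats long successful directions, and can be run with two evaluations per iteration. The function is assumed lower semicontinuous and definable in an o-minimal structure, with a bounded level set. We replace the directional Lipschitz hypothesis by a weaker corkscrew condition on the epigraph. Almost surely, the Rockafellar derivative is then nonnegative in every direction, at every limit point where the values converge. After almost any linear perturbation of the function, the values do converge and the iterates tend to a Fréchet stationary point.

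If, moreover, the function has finitely many Lipschitz branches on Lipschitz domains and the forcing function is $o(t^2)$, the limit for the perturbed problem is almost surely a strict local minimizer, for all but finitely many starting points. Examples show that neither the corkscrew condition nor the perturbation can be omitted.

**Keywords:** Direct-search methods, discontinuities, Rockafellar derivatives, random polling, definable functions, saddle points.

**AMS Subject Classification:** 90C56, 90C30, 49J52.

## 1. Introduction

We are concerned with the solution, by directional direct-search methods (DSM), of the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ may be discontinuous. Let $F$ be the extreme barrier function, equal to $f$ on $\Omega$ and to $+\infty$ elsewhere. When $F$ is lower semicontinuous, the Rockafellar derivative for problem (1) is

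$$f^\uparrow(x;v)=\sup_{\epsilon>0}\ \limsup_{\substack{x'\to x,\ F(x')\to F(x)\\ \tau\downarrow0}}\ \inf_{\|v'-v\|\le\epsilon}\frac{F(x'+\tau v')-F(x')}{\tau}. \tag{2}$$

Vicente and Custódio [17, Theorem 4.1] proved that $f^\uparrow(x_*;v)\ge0$ at the limit $x_*$ of a refining subsequence. Besides lower semicontinuity, they require the following.

- **(H1)** $f$ is directionally Lipschitzian at $x_*$ with respect to $v$, and $v$ is interior to the hypertangent cone to $\Omega$.
- **(H2)** $v$ is a refining direction.
- **(H3)** $f(x_k)\to f(x_*)$.

The last two are properties of the run and cannot be checked in advance. For functions with two branches, (H3) was asserted in [17, Corollary 5.1], but Audet, Bouchet, and Bourdin [1] found a counterexample. They recovered (H3) by sampling a ball of fixed radius around the iterates, and they asked which hypotheses on the problem would suffice without modifying the algorithm.

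The covering step of [3] develops this sampling idea. It yields local minimizers of lower semicontinuous, piecewise continuous functions with no thin pieces. Sampling at a fixed radius is also used in [11] to reach directional stationarity for Lipschitz functions.

Less is known when the sampling radius is the adaptive step size. Methods that extrapolate along successful directions reach Clarke stationarity for Lipschitz functions [8, 16]. The analyses of independent random polling in [9, 10] need the probability of success to exceed a threshold set by the step size parameters. Convergence can fail when this probability is too small [9, 13].

We answer the question of [1] for one choice of poll sets in the algorithm of [17], with an empty search step and arbitrary expansion and contraction factors. For $F$ definable and lower semicontinuous, with a bounded level set, the following hold almost surely.

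1. (H1) can be weakened to a condition that we call plumpness, and (H2) can be dropped. The conclusion then holds for all $v$. Under plumpness, (H3) can fail only if $x_*$ is critical at a level above $F(x_*)$ (Theorem 4.1).
2. For plump $F$ and almost every linear perturbation, (H3) holds and the iterates converge to a Fréchet stationary point (Theorem 4.2).
3. That point is a strict local minimizer if $F$ has finitely many Lipschitz branches on Lipschitz domains, the forcing function is $o(t^2)$, and the starting point avoids a finite set (Theorem 5.1).

Definability and a specific poll rule are not needed in [17]; Remark 4.1 trades both for dense poll sets. The result of [3] applies to more functions than ours. What is new in Theorem 5.1 is that polling alone reaches a local minimizer.

Several ingredients are borrowed. Repeating a successful move goes back to [12], and the drift of the logarithm of the step size is the main tool of [10]. Our genericity argument is in the manner of [7]. Verdier stratifications were brought to the study of saddle points in [2, 5], for subgradient methods on weakly convex or Clarke regular functions. The main new arguments are Lemmas 3.1 and 5.3.

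Section 2 presents the algorithm and Section 3 studies its step size. The stationarity results are in Section 4, and functions with several branches are treated in Section 5. Examples and remarks follow in Sections 6 and 7. An appendix contains the facts on definable functions.

## 2. Algorithmic framework

Balls $B(x;r)$ are closed, and volume is normalized so that the unit ball has volume one. *Definable* means definable in a fixed o-minimal structure on the real field [6]; semialgebraic functions are the basic example. A forcing function is a nondecreasing $\rho:(0,\infty)\to(0,\infty)$ with $\rho(t)=o(t)$ as $t\downarrow0$.

**Assumption 2.1.** *$F$ is definable and lower semicontinuous, $F(x_0)<+\infty$, and $\{F\le F(x_0)\}$ is bounded.*

Let $W_0,W_1,\dots$ be independent, identically distributed lists of $m\ge1$ vectors. Each entry is uniformly distributed in $B(0;1)$. Entries of the same list may be dependent.

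**Algorithm 2.1.**

**Initialization.** Choose $x_0$, $\alpha_0>0$, $0<\beta<1<\gamma$, and a forcing function $\rho$.

**For** $k=0,1,2,\dots$

1. **Poll step.** If iteration $k-1$ was successful and $\|d_{k-1}\|>1/2$, try $d_{k-1}$ first. Then try the entries of $W_k$ in order. Stop at the first direction $d_k$ with $F(x_k+\alpha_kd_k)<F(x_k)-\rho(\alpha_k)$. The iteration is successful if there is one.
2. **Update.** After a success, set $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\gamma\alpha_k$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\beta\alpha_k$.

For $m=1$ an iteration costs at most two evaluations. To poll a positive spanning set, take the columns of $\varrho_k[Q_k\ \ {-Q_k}]$, where $Q_k$ is a uniformly random orthogonal matrix and $\varrho_k^n$ is independent of it and uniform in $[0,1]$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $W_0,\dots,W_{k-1}$. Iteration $k$ is *free* if its poll reaches $W_k$. This event is in $\mathcal F_k$, and at a free iteration the algorithm starts afresh from the *state* $(x_k,\alpha_k)$.

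Put $\Gamma_j=1+\gamma+\dots+\gamma^{j-1}$. An entry $w$ accepted at the state $(x,\alpha)$ is used some number $j\ge1$ of times in a row. The next free iteration then has state $(x+\tau w,\gamma^j\alpha)$, where $\tau=\Gamma_j\alpha$. We call this a *move* with parameter $\tau$. Note that

$$\alpha\le\tau,\qquad \gamma^j\alpha\le\gamma\tau,\qquad \Gamma_{j+1}\le(1+\gamma)\Gamma_j. \tag{3}$$

## 3. Behavior of the step size

Under Assumption 2.1, $F(x_k)$ decreases to a finite limit $f_*$. For each $b>0$ there are therefore finitely many successes with $\alpha_k\ge b$, and so $\alpha_k\le\gamma b$ eventually. Thus $\alpha_k\to0$, and there are infinitely many free iterations. The limit points $x_*$ of the iterates form a nonempty connected set, and each pair $(x_*,f_*)$ lies in the epigraph $\operatorname{epi}F$.

We use Lévy's zero-one law in the following form. For events $E_j$ determined by the run,

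$$\mathbb P\Big(\bigcup_{j\ge k}E_j\,\Big|\,\mathcal F_k\Big)\to0\quad\text{a.s. on the event that finitely many }E_j\text{ occur.} \tag{4}$$

**Definition 3.1.** *Let $q\ge1$ be an integer. A pair $(\bar x,t)\in\operatorname{epi}F$ is a descent pair of order $q$ if there is $\kappa\in(0,1)$ with the following property. Whenever $(x,s)\in\operatorname{epi}F$, $\|x-\bar x\|\le\kappa$, $|s-t|\le\kappa$, and $0<r\le\kappa$,*

$$B(x;r)\text{ contains a ball of radius }\kappa r\text{ on which }F\le s-\kappa r^q. \tag{5}$$

The position of the smaller ball may depend arbitrarily on $x$, $s$, and $r$. The probability of hitting it may be far below the thresholds of [9, 10].

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\rho(t)=o(t^q)$. Almost surely, there is no limit point $x_*$ for which $(x_*,f_*)$ is a descent pair of order $q$.*

Fix a descent pair $(\bar x,t)$ with constant $\kappa$. For the proof only, we say that a run is *absorbed* as soon as $F(x_k)\le t-\kappa$. From then on the iterate is frozen, and each iteration multiplies the step size by $\gamma$ and counts as successful and not free. Runs with $f_*>t-\kappa$ are unaffected.

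The next lemma shows that streaks of successes have arbitrarily large expected length. The idea is that short steps can raise the step size to a range of scales on which most rays are monotone.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, for every $\Lambda>0$ there are an integer $L$ and $\bar\alpha>0$ with the following property. Consider a free iteration with state $(x,\alpha)$, where $\|x-\bar x\|\le\kappa/2$, $F(x)\le t+\kappa$, and $\alpha\le\bar\alpha$. The number $S$ of consecutive successes starting there satisfies $\mathbb E\min\{S,L\}\ge\Lambda$.*

*Proof:* Set $h_{y,w}(\tau)=F(y+\tau w)+\kappa(\tau/2)^q$. By the monotonicity theorem and uniform finiteness [6], there is an $N$ with the following property. For every $(y,w)$, removing at most $N$ points from $(0,\infty)$ leaves intervals on which $h_{y,w}$ is monotone. Constant functions, including $+\infty$, count as monotone. Put

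$$p=(\kappa/2)^n,\qquad \pi(l)=\frac p4\Big(\frac{p}{(l\gamma^l)^n}\Big)^l,$$

and fix an integer $I\ge\max\{1,4N/p^2\}$. Starting from $l_1=1$, choose integers $L_i\ge\Lambda/\pi(l_i)$ and $l_{i+1}$ with $\gamma^{l_{i+1}}>2\Gamma_{L_i}\gamma^{l_i}$. The intervals

$$J_i=[\gamma^{l_i}\alpha/2,\ \Gamma_{L_i}\gamma^{l_i}\alpha],\qquad i=1,\dots,I,$$

are disjoint. Let $L=\max_{i\le I}L_i$. Choose $\bar\alpha$ so that $\gamma^{l_I}\bar\alpha\le\kappa/4$ and

$$\rho(\gamma^{l_I+L}\alpha)<\kappa\big(\alpha/(2l_I)\big)^q\qquad\text{for }\alpha\le\bar\alpha. \tag{6}$$

The first condition allows all the uses of (5) below. The second makes all the decreases below sufficient.

*Choice of an interval.* Let $b_i(y)$ be the volume of the set of $w\in B(0;1)$ for which $h_{y,w}$ is not monotone on $J_i$. Then $\sum_ib_i\le N$. Hence, for some $i$, the mean of $b_i$ over $B(x;\alpha)$ is at most $p^2/4$. The set

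$$Y=\{y\in B(x;\alpha):b_i(y)>p/2\}$$

thus has volume at most $p\alpha^n/2$. Write $l=l_i$ and number the iterations from $0$. We describe an event of probability at least $\pi(l)$ on which $S\ge L_i$. If absorption occurs along the way, then $S=\infty$ and nothing more is required.

*Short steps.* Let $r_j=\alpha/(2l)$ for $j<l-1$, and let $r_{l-1}=\alpha/2$. At iteration $j<l$, require the poll point of the first entry to lie in the ball given by (5) for $(x_j,F(x_j))$ and $r_j$. For $j=l-1$, require also that it avoid $Y$, which removes at most half of that ball.

These directions are accepted and have norm at most $1/2$, so each following iteration is free. The requirements are all met with probability at least $\frac12(p(l\gamma^l)^{-n})^l$. They lead to a state $(y,\alpha')$ with $y\in B(x;\alpha)\setminus Y$ and $\alpha'=\gamma^l\alpha$.

*A long move.* Let $F$ attain its minimum $s'$ over $B(y;\alpha'/2)$ at $y'$. Apply (5) to $(y',\max\{s',t-\kappa\})$ with $r=\alpha'/2$. This gives a set of directions $w\in B(0;1)$, of volume $p$, with

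$$F(y+\alpha'w)\le\max\{s',t-\kappa\}-\kappa(\alpha'/2)^q.$$

As a first entry, each of them is accepted. If $s'\le t-\kappa$, the run is then absorbed.

Otherwise $F(y+\alpha'w)<s'$, which forces $\|w\|>1/2$. Moreover, $h_{y,w}(\alpha')\le s'<h_{y,w}(\alpha'/2)$. Since $y\notin Y$, the function $h_{y,w}$ is monotone on $J_i$ for a subset of these directions of volume at least $p/2$, and it must then be nonincreasing. For such $w$ and $1\le j<L_i$,

$$F(y+\Gamma_j\alpha'w)-F(y+\Gamma_{j+1}\alpha'w)\ge\kappa(\alpha'/2)^q(\Gamma_{j+1}^q-\Gamma_j^q)\ge\kappa(\alpha'/2)^q.$$

So $S\ge L_i$. We conclude that $\mathbb E\min\{S,L\}\ge L_i\pi(l)\ge\Lambda$. ■

*Proof of Theorem 3.1:* Take $L$ and $\bar\alpha$ from Lemma 3.1 with $\Lambda=1+\ln(1/\beta)/\ln\gamma$, and let $0<b\le\bar\alpha$. Condition on $\mathcal F_k$, and suppose that $\|x_k-\bar x\|\le\kappa/4$, $F(x_k)\le t+\kappa$, and $\alpha_k\le b$.

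Divide the subsequent iterations into blocks. A block starting at a free iteration has $\min\{S+1,L\}$ iterations. Any other block consists of one iteration, which is successful. Let $A_j$ be the step size at the start of block $j$. Let $j_*$ be the first block that starts with $A_j>b$ or with an iterate outside $B(\bar x;\kappa/2)$.

A block starting at a free iteration increases the logarithm of the step size by at least $\min\{S,L\}\ln\gamma+\ln\beta$. Hence, for $j<j_*$, the conditional mean of $\ln(A_{j+1}/A_j)$ is at least $\ln\gamma$. By Jensen's inequality, that of $A_{j+1}$ is at least $\gamma A_j$. Since $A_j\le\gamma^Lb$ for $j\le j_*$, summing these two inequalities gives

$$\mathbb Ej_*<\infty,\qquad(\gamma-1)\,\mathbb E\sum_{j<j_*}A_j\le\gamma^Lb.$$

Block $j$ displaces the iterate by at most $L\gamma^LA_j$. By Markov's inequality, we can fix $b$ so that the total displacement before block $j_*$ exceeds $\kappa/4$ with probability at most $1/2$. A later step size therefore exceeds $b$ with conditional probability at least $1/2$.

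Now apply (4) with $E_j=\{\alpha_j>b\}$. Almost surely, there is no limit point with $\|x_*-\bar x\|<\kappa/4$ and $|f_*-t|<\kappa$. Countably many such open neighborhoods cover all descent pairs of order $q$. ■

## 4. Results for plump functions

The condition replacing (H1) is a form of the interior corkscrew condition [14] for the epigraph.

**Definition 4.1.** *$F$ is plump at $(\bar x,t)\in\operatorname{epi}F$ if there is $\kappa>0$ with the following property. For all $(x,s)\in\operatorname{epi}F$ near $(\bar x,t)$ and $0<r\le\kappa$, the ball $B(x;r)$ contains a ball of radius $\kappa r$ on which $F\le s+r$. We call $F$ plump if this holds at every point of $\operatorname{epi}F$.*

Under (H1) there are $K,\epsilon>0$ such that $F(x+\tau v')\le F(x)+K\tau$ whenever $(x,F(x))$ is near $(x_*,F(x_*))$, $\|v'-v\|\le\epsilon$, and $0<\tau\le\epsilon$. Taking $\tau=r/(K+\|v\|+\epsilon)$ shows that $F$ is plump at $(x_*,F(x_*))$.

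The converse fails. Consider $-\sqrt{|x|}$ on $\mathbb R$, or the function on $\mathbb R^2$ equal to $1$ where the two coordinates have negative product and to $0$ elsewhere. Both are plump. Neither is directionally Lipschitzian at the origin with respect to any vector.

We write $\xi\in\hat\partial F(x)$, and call $\xi$ a Fréchet subgradient, if $F(x)$ is finite and $F(x')\ge F(x)+\langle\xi,x'-x\rangle+o(\|x'-x\|)$.

**Definition 4.2.** *A pair $(\bar x,t)\in\mathbb R^n\times\mathbb R$ is critical if there are $y_j\to\bar x$ and $\xi_j\in\hat\partial F(y_j)$ with $F(y_j)\to t$ and $\xi_j\to0$.*

For $t=F(\bar x)$, this says that $0$ is a limiting subgradient of $F$ at $\bar x$. We also need a standard variational argument.

**Lemma 4.1.** *Let $G:B(x;r)\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $G(x)$ finite, and let $\sigma>0$. There is $y\in B(x;r)$ such that either $G(y)\le G(x)-\sigma r$, or $y$ is interior to the ball, $G(y)\le G(x)$, and $G$ has a Fréchet subgradient at $y$ of norm less than $2\sigma$.*

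*Proof:* Minimize $G+\sigma\|\cdot-x\|^2/r$ over the ball. A minimizer on the boundary gives the first alternative, and an interior one gives the second. ■

**Theorem 4.1.** *Let Assumption 2.1 hold. Almost surely, for every limit point $x_*$ of Algorithm 2.1 such that $F$ is plump at $(x_*,f_*)$, this pair is critical. For such a point:*

1. *if $f_*=F(x_*)$, then $f^\uparrow(x_*;v)\ge0$ for all $v\in\mathbb R^n$;*
2. *$f_*=F(x_*)$ holds if no pair $(x_*,t)$ with $t>F(x_*)$ is critical.*

*Proof:* By Theorem 3.1, it suffices to show that a noncritical pair $(\bar x,t)$ at which $F$ is plump is a descent pair of order $1$. There is $\sigma\in(0,1)$ such that $F$ has no Fréchet subgradient of norm less than $2\sigma$ at points $y$ with $\|y-\bar x\|\le\sigma$ and $|F(y)-t|\le\sigma$.

Let $(x,s)\in\operatorname{epi}F$ be close to $(\bar x,t)$ and let $r$ be small. Lemma 4.1 gives $y\in B(x;r/2)$ with $F(y)\le s-\sigma r/2$, because its second alternative forces $F(y)<t-\sigma$. Apply plumpness to $(y,s-\sigma r/2)$ with radius $\sigma r/4$. We obtain a ball of radius $\kappa\sigma r/4$ inside $B(x;r)$ on which $F\le s-\sigma r/4$. This is (5), with a smaller constant.

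Item 2 is now immediate. For item 1, take $y_j,\xi_j$ as in Definition 4.2 and fix $v$ and $\epsilon$. At $x'=y_j$, for all sufficiently small $\tau$, the infimum in (2) is at least $-(\|\xi_j\|+1/j)(\|v\|+\epsilon)$. This bound tends to zero. ■

**Remark 4.1.** Consider any instance of [17, Algorithm 2.1] and a refining subsequence with limit $x_*$. Suppose that its poll sets $D_k$ satisfy $\sup_{\|d\|\le1}\operatorname{dist}(d,D_k)\to0$. Then $(x_*,f_*)$ is not a descent pair of order $1$, since (5) with $r=\alpha_k$ would make these polls succeed. So the conclusions of Theorem 4.1 hold at $x_*$ for every lower semicontinuous $F$ that is plump at $(x_*,f_*)$, definable or not.

The obstruction in item 2 is exceptional. Write $F_a=F-\langle a,\cdot\rangle$.

**Theorem 4.2.** *Let $F$ be definable, lower semicontinuous, and plump. The following holds for almost every $a\in\mathbb R^n$ and every $x_0$ such that $F_a$ satisfies Assumption 2.1. Almost surely, Algorithm 2.1 applied to $F_a$ converges to a point $x_*$ with*

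$$F_a(x_k)\to F_a(x_*)\qquad\text{and}\qquad0\in\hat\partial F_a(x_*).$$

*Proof:* Using Definition 4.1 with radius $r/(1+\|a\|)$ shows that $F_a$ is plump. By Theorem 4.1, almost surely every pair $(x_*,f_*)$ is critical. For almost every $a$, Proposition A.1 shows that there are finitely many critical pairs, and that each has $f_*=F_a(x_*)$ and $0\in\hat\partial F_a(x_*)$. The set of limit points is connected, so it is a single point. ■

## 5. Results for functions with several branches

The next assumption is a definable counterpart of [17, Assumption 5.1], with any number of branches. We denote the Clarke subdifferential [4] by $\partial_C$.

**Assumption 5.1.** *There are finitely many definable, locally Lipschitz functions $f_i,g_i:\mathbb R^n\to\mathbb R$ such that*

1. *$F(x)=\min_i\{f_i(x):g_i(x)\le0\}$, where $\min\emptyset=+\infty$;*
2. *$0\notin\partial_Cg_i(x)$ whenever $g_i(x)=0$;*
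3. *the sets $\{g_i<0\}$ are pairwise disjoint.*

Such an $F$ is definable and lower semicontinuous. By item 2, near each point of $\{g_i\le0\}$ there is a ball of directions along which short steps lead from this set into $\{g_i<0\}$. Hence $F$ is plump, and $\{g_i\le0\}$ is the closure of $\{g_i<0\}$. Item 3 then gives $F=f_i$ on $\{g_i<0\}$.

**Theorem 5.1.** *Let Assumption 5.1 hold and let $\rho(t)=o(t^2)$. For almost every $a\in\mathbb R^n$ there is a finite set $Z$ with the following property. If $x_0\notin Z$ and $F_a$ satisfies Assumption 2.1, then Algorithm 2.1 applied to $F_a$ converges almost surely to a strict local minimizer $x_*$ of $F_a$, and $F_a(x_k)\to F_a(x_*)$.*

The proof occupies the rest of this section. Take the partition of Proposition A.2. The domain of $F$ is a union of its strata, and on each of these $F$ equals one of the $f_i$. Let $a$ be as in Proposition A.1 for these strata. Subtracting $\langle a,\cdot\rangle$ from every $f_i$ preserves the conclusions of Proposition A.2, so we write $F$ for $F_a$.

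Let $Z$ be the finite set of points occurring in critical pairs. By the proof of Theorem 4.2, it suffices to exclude convergence of $(x_k,F(x_k))$ to $(\bar x,F(\bar x))$ when $\bar x\in Z$ is not a strict local minimizer.

### 5.1. The function near a critical point

Translate so that $\bar x=0$ and $F(0)=0$. Let $M$ be the stratum containing $0$, let $T$ be its tangent space there, and let $\nu=\dim T^\perp$. Write $x=z+x^\perp$ with $z\in T$. Near $0$, $M$ is the graph of a $C^2$ map $\mu$ from $T$ to $T^\perp$ with $\mu(0)=0$ and $\mu'(0)=0$. Set

$$\Pi(x)=z+\mu(z),\quad r(x)=\|x-\Pi(x)\|,\quad\phi(z)=F(\Pi(x)),\quad\psi(x)=F(x)-\phi(z).$$

Then $\nabla\phi(0)=0$, and $H=\nabla^2\phi(0)$ is nonsingular.

Below, $c$ and $C$ are positive constants that may change from line to line. A small $\delta>0$ is chosen after all other constants. A state $(x,\alpha)$ is *admissible* if $\|x\|\le\delta$, $0\le F(x)\le\delta$, and $\alpha\le\delta$.

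For an admissible state, choose $i$ with $g_i(x)\le0$ and $F(x)=f_i(x)$. For small $\delta$, continuity gives $g_i(0)\le0$ and $f_i(0)\le0$, and hence $f_i(0)=0$. Since signs are constant on strata, $F=f_i$ on $M$. Also, either $g_i=0$ on $M$ or $g_i<0$ near $0$.

**Lemma 5.1.** *One has $\psi\ge cr$ near $0$, and $\psi(x)\le Cr(x)$ at admissible states.*

*Proof:* The upper bound follows from $\psi(x)=f_i(x)-f_i(\Pi(x))$.

By Proposition A.1(2) and $\nabla\phi(0)=0$, there is $\sigma>0$ such that, near $0$, $\psi$ has no Fréchet subgradient of norm less than $2\sigma$ at points outside $M$ where $\psi\le\sigma$.

Suppose that $\psi(y_j)<0$ and $y_j\to0$. As $\psi=0$ on $M$, Lemma 4.1 gives $\min_{B(y_j;s)}\psi\le-\sigma s$ for small $s$ and large $j$. By lower semicontinuity, $\min_{B(0;s)}\psi\le-\sigma s$ for all small $s$. This contradicts $0\in\hat\partial\psi(0)$. Thus $\psi\ge0$ near $0$.

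If $x\notin M$ is near $0$ and $\psi(x)\le\sigma$, apply Lemma 4.1 on $B(x;r(x)/2)$, which misses $M$. It gives $\psi(x)\ge\sigma r(x)/2$. In the other cases the lower bound is trivial. ■

So $0$ is a strict local minimizer if $T=\{0\}$ or $H$ is positive definite. From now on, let $e\in T$ be a unit eigenvector of $H$ with negative eigenvalue.

If $\nu=0$, then $F$ is $C^2$ near $0$. There is $\epsilon\in(0,1/4)$ such that $\langle w,\nabla^2F(x)w\rangle\le-c$ for $x$ near $0$ and $w\in B(\pm e/2;\epsilon)$. For each $x$, one of these two balls contains a ball of radius $\epsilon/2$ on which $\langle\nabla F(x),w\rangle\le0$. By Taylor's formula, $(0,0)$ is a descent pair of order $2$, and Theorem 3.1 excludes it. We may therefore assume $\nu\ge1$.

Let $(x,\alpha)$ be admissible, $\|w\|\le1$, $0<\tau\le(1+\gamma)\delta$, and $F(x+\tau w)\le F(x)$. Between $x$ and $x+\tau w$, both $\phi$ and $\mu$ change by at most $C\tau(\|x\|+\tau)$. Lemma 5.1 gives $r(x+\tau w)\le Cr(x)+C\tau(\|x\|+\tau)$, and consequently

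$$\|w^\perp\|\le C\big(r(x)/\tau+\|x\|+\tau\big). \tag{7}$$

An entry of a list satisfies $\|w^\perp\|\le s$ with probability at most $C\min\{s,s^\nu\}$. Use (7) with $\tau=\beta^j\alpha$ and sum over the $j$ with $\beta^j\alpha>b$. For every $b>0$, we get

$$\mathbb P(\text{a success occurs before the step size is at most }b)\le C\Big(\frac{r(x)+\delta\|x\|}{b}+\delta\Big). \tag{8}$$

### 5.2. Two kinds of moves

A move of the first kind gains a decrease of order $r(x)$ and has a fixed probability. A move of the second kind follows $M$ and is rare.

**Lemma 5.2.** *There are $c_1,c_2>0$ and $\eta\in(0,1/\gamma]$ with the following properties.*

*(a) For each $A\ge1$ there is $\pi_A>0$ such that the following holds for small $\delta$. At an admissible state with $\alpha\le Ar(x)$, with probability at least $\pi_A$ the first entry produces a move to a point $x^+$ with*

$$\|x^+-x\|\ge c_1Ar(x),\qquad F(x^+)\le F(x)-c_1r(x).$$

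*(b) Let $\delta$ be small, $0<R=\|x\|\le\delta$, and $r(x)\le R/4$. Let $(\tilde x,\alpha)$ be admissible, with $\|\tilde x-x\|\le\eta R$, $\psi(\tilde x)\le R^2$, and $\alpha\le\gamma\eta R$. With probability at least $c_2R^\nu$, the first entry satisfies $\|w^\perp\|\le CR$ and produces a move from $\tilde x$ to a point $x^+$ with*

$$|\langle e,x^+\rangle|\ge|\langle e,x\rangle|+c_2R,\qquad F(x^+)\le F(\tilde x)-c_2R^2.$$

*Proof:* Let $y$ be the starting point of the move and $i$ its index from Section 5.1. Suppose that $1/2<\|w\|\le1$, $\ell\ge\alpha$, and $\rho(s)<\sigma s$ for $s\le\ell$. Suppose also that every $x'\in[y,y+\ell w]$ satisfies

$$\begin{aligned}\langle\zeta,w\rangle&\le-\sigma&&\text{for all }\zeta\in\partial_Cf_i(x'),&&\text{if }g_i(x')\le0,\\ \langle\zeta,w\rangle&<0&&\text{for all }\zeta\in\partial_Cg_i(x'),&&\text{if }g_i(x')=0.\end{aligned} \tag{9}$$

Along the segment, $g_i$ is strictly decreasing near each of its zeros, so it is negative except possibly at $y$. Hence $F=f_i$ on the segment, and $F$ decreases there at rate at least $\sigma$. By (3), the move along $w$ has parameter at least $\ell/(1+\gamma)$ and lowers $F$ by at least $\sigma\ell/(1+\gamma)$. It remains to find enough directions satisfying (9).

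If $g_i(0)=0$, the compact convex set $\partial_Cg_i(0)$ omits $0$, and it lies in $T^\perp$ by (A.1). By separation and upper semicontinuity, there is a ball $U$ of $T^\perp$, inside the unit ball, such that $\langle\zeta,u\rangle\le-c$ for $u\in U$, $\zeta\in\partial_Cg_i(x')$, and $x'$ near $0$. If $g_i(0)<0$, the second line of (9) is vacuous, and we let $U$ be the unit ball of $T^\perp$. Below, $\theta>0$ is a small constant independent of $A$, and $o(1)$ refers to $\delta\to0$.

(a) Write $r=r(x)$ and $\omega=(x-\Pi(x))/r$. Take $\ell=Ar$ and

$$w=v+\frac{\theta^2}{A}(\theta u-\omega),\qquad v\in T,\quad0.6\le\|v\|\le0.9,\quad u\in U.$$

The volume of this set of directions has a positive lower bound $\pi_A$. Since $\mu'(0)=0$, the points of the segment satisfy $\|x'-\Pi(x')-r\omega\|\le3\theta^2r$ for small $\delta$.

Let $h=f_i$, or $h=g_i$ in the case $g_i(0)=0$, and let $\zeta\in\partial_Ch(x')$. Applying (A.1) with $p=0$ and (A.2) with $p=\Pi(x')$ gives

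$$\langle\zeta,v\rangle=o(1),\qquad\langle\zeta,\omega\rangle\ge\frac{h(x')-h(\Pi(x'))}{r}-C\theta^2.$$

If $h=f_i$ and $g_i(x')\le0$, the numerator is at least $\psi(x')\ge cr$. So $\langle\zeta,w\rangle\le-c\theta^2/A$. If $h=g_i$ and $g_i(x')=0$, the numerator vanishes, and

$$\langle\zeta,w\rangle\le o(1)+(\theta^2/A)(C\theta^2-c\theta)<0.$$

Thus (9) holds with $\sigma=c\theta^2/A$, and $\sigma\ell=c\theta^2r$. The condition on $\rho$ holds for small $\delta$.

(b) The component $z$ of $x$ in $T$ has norm at least $R/2$. Choose the sign of $e$ so that $\langle e,z\rangle\ge0$; then $\langle e,Hz\rangle\le0$. Let $v\in T$ lie within $0.05$ of $0.4(e-Hz/\|Hz\|)$. Then

$$0.51\le\|v\|\le0.85,\qquad\langle e,v\rangle\ge1/3,\qquad\langle Hz,v\rangle\le-\|Hz\|/3.$$

Let $\tilde z$ be the component of $\tilde x$ in $T$. For small $\eta$ and $\delta$, we have $\langle\nabla\phi(\tilde z),v\rangle\le-cR$, with $c$ independent of both. Take $\ell=\theta^2R$ and

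$$w=v+\mu'(\tilde z)v+\theta Ru,\qquad u\in U.$$

These directions have $\|w^\perp\|\le CR$ and fill a volume at least $c(\theta R)^\nu$.

The vector $v+\mu'(\tilde z)v$ is tangent to $M$ at $p=\Pi(\tilde x)$. As $r(\tilde x)\le CR^2$, the segment lies within $2\theta^2R$ of $p$. By (A.1), the inner products in (9) are at most $-cR+C\theta R$ and $C\theta^2R-c\theta R$, respectively. So (9) holds with $\sigma=cR/2$ for small $\theta$. The condition on $\rho$ follows from $\rho(s)=o(s^2)$.

Finally, take $\eta\le\theta^2/(6(1+\gamma))$. Then $\alpha\le\ell$, and

$$\langle e,x^+-x\rangle\ge\frac{\theta^2R}{3(1+\gamma)}-\eta R\ge\frac{\theta^2R}{6(1+\gamma)}.\qquad■$$

### 5.3. Leaving a saddle point

A run *escapes* when it reaches a free iteration whose state is not admissible. We show that the iterates barely travel while waiting for a move of the second kind.

**Lemma 5.3.** *There are $\epsilon,\pi_0,C_0>0$ such that the following holds for small $\delta$. Start from an admissible state with $R=\|x\|>0$ and $r(x)\le\epsilon R$. With probability at least $\pi_0$, the run escapes or reaches a free iteration at a point $x^+$ with*

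$$|\langle e,x^+\rangle|\ge|\langle e,x\rangle|+c_2R,\qquad F(x^+)\le\min\{F(x),C_0R^2\}-c_2R^2.$$

*Proof:* Take $\epsilon\le1/4$. By (8), for small $\epsilon$ and $\delta$, the step size falls to at most $\eta R$ without a move with probability at least $1/2$. We continue from there.

Call a free iteration *flat* if some entry of its list has $\|w^\perp\|\le KR$, where $K$ is a large constant chosen below. Stop observing the run at the first of three events:

- a flat iteration, before it is executed;
- an escape;
- an *overrun*, meaning that the parameters of the moves sum to more than $\eta R$.

One of these occurs almost surely, since each free iteration is flat with the same positive probability.

Let $x^0=x,x^1,\dots$ be the successive positions of the free iterations reached without escape or overrun. Let $\psi_j=\psi(x^j)$, and let $\tau_j$ be the parameter of the observed move from $x^j$. Set these numbers to zero when the position or the move does not exist. At these free iterations, $\|x^j\|\le2R$ and, by (3), $\alpha\le\gamma\eta R\le R$.

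*Decay of $\psi_j$.* By (3), an observed move passes through an accepted point whose parameter lies between $\min\{\tau_j,R\}$ and $(1+\gamma)R$. Apply (7) at that point. As $\|w^\perp\|>KR$, for large $K$ the terms of order $R$ can be absorbed into the left side. With Lemma 5.1, this gives

$$\alpha\le\min\{\tau_j,R\}\le C\psi_j/\|w^\perp\|, \tag{10}$$

where $C$ does not depend on $K$. If $x^{j+1}$ exists, then $\tau_j\le R$, and $\phi$ changes by at most $CR\tau_j\le C\psi_j/K$. Hence

$$\psi_{j+1}\le(1+C/K)\psi_j+F(x^{j+1})-F(x^j). \tag{11}$$

By (10), an iteration at $x^j$ with step size $\alpha$ starts an observed move with probability at most $Cr(x^j)/\alpha$. Fix $A$, independently of $K$, so that these bounds sum to at most $1/2$ over the successive step sizes exceeding $Ar(x^j)$. At smaller step sizes, Lemma 5.2(a) applies.

Condition on the history up to the arrival at $x^j$. With probability at least $\pi_A/2$, either $x^{j+1}$ does not exist or $F(x^{j+1})\le F(x^j)-c\psi_j$, where we may take $c\le1$. By (11), the conditional mean of $\psi_{j+1}$ is at most $(1+C/K-c\pi_A/2)\psi_j$.

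Fix $K$ so that this factor is some $\lambda<1$, and so that the directions of Lemma 5.2(b) make an iteration flat. Then

$$\mathbb E\psi_j\le C\lambda^j\epsilon R. \tag{12}$$

Lemma 5.2(a) also shows that the expected number of free iterations at $x^j$ with $\alpha\le Ar(x^j)$ is at most $1/\pi_A$.

*An overrun is unlikely.* For each entry $w$,

$$\mathbb E\big[\|w^\perp\|^{-1/2}\,;\ \|w^\perp\|\le s\big]\le C\min\{1,\sqrt s\}.$$

By (10), an iteration at $x^j$ with step size $\alpha$ contributes at most $C\sqrt{\psi_j}\min\{1,\sqrt{\psi_j/\alpha}\}$ to the conditional mean of $\sqrt{\min\{\tau_j,R\}}$. The step sizes above $Ar(x^j)$ give a geometric series, and the expected number of the others is bounded. So this conditional mean is at most $C\sqrt{\psi_j}$. By (12) and Jensen's inequality,

$$\mathbb E\sum_j\sqrt{\min\{\tau_j,R\}}\le C\sqrt{\epsilon R}.$$

An overrun makes this sum at least $\sqrt{\eta R}$. We fix $\epsilon$ so that an overrun has probability at most $1/4$.

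*An early flat iteration is unlikely.* By (12), the expected number of positions with $\psi_j>R^2$ is at most $\sum_j\min\{1,C\lambda^j/R\}\le C\ln(1/R)$. At each of them, the expected number of free iterations is at most $C\ln(1/R)+1/\pi_A$. Each free iteration is flat with probability at most $CKR$. So the probability of a flat iteration at such a position is at most $CKR\ln^2(1/R)$, which is below $1/4$ for small $\delta$.

*Conclusion.* With probability at least $1/2$, the observation ends with an escape or with a flat iteration at a position $\tilde x$ where $\psi(\tilde x)\le R^2$. At each free iteration at such a position, flatness has conditional probability at most $C(KR)^\nu$. The event of Lemma 5.2(b), which implies flatness, has conditional probability at least $c_2R^\nu$.

Summing over iterations, that event accounts for at least a fraction $c_2/(CK^\nu)$ of the probability of these flat endings. It remains to note that $F(\tilde x)\le F(x)$ and $F(\tilde x)=\phi(\tilde z)+\psi(\tilde x)\le C_0R^2$. ■

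*Proof of Theorem 5.1:* We show that the probability of escape is bounded away from zero over all admissible states with $x\ne0$.

Suppose first that $r(x)\le\epsilon\|x\|$, and put $R_0=\|x\|$. If Lemma 5.3 leads to an admissible state at $x^+$, then $\|x^+\|\ge c_2R$ and $F(x^+)\le C_0R^2$. Lemma 5.1 gives $r(x^+)\le C\|x^+\|^2\le\epsilon\|x^+\|$, so Lemma 5.3 applies again.

After the first application, $F\le C_0R_0^2$. The quantity $|\langle e,\cdot\rangle|$ increases with each application, so all later radii are at least $c_2R_0$. Each later application therefore lowers $F$ by at least $c_2^3R_0^2$. Since $F\ge0$ at admissible states, the run escapes with probability at least $\pi_0^{N_0}$, where $N_0=2+\lceil C_0/c_2^3\rceil$.

Suppose next that $r(x)>\epsilon\|x\|$, and let $A'$ be a large constant. Use (8) with $b=A'r(x)$, and then Lemma 5.2(a). With probability at least $\pi_{A'}/2$, the run moves to a point with $\|x^+\|\ge(c_1A'-1/\epsilon)r(x)$. If it has not escaped, then

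$$c\,r(x^+)\le F(x)+C\|x^+\|^2\le Cr(x)/\epsilon+C\delta\|x^+\|.$$

For large $A'$ and small $\delta$, this puts $x^+$ in the first case.

Every iterate other than $x_0$ has the form $x_k+\Gamma_j\alpha_kw$, with $w$ an entry of $W_k$. Such a point has a density given $\mathcal F_k$. As $x_0\ne0$, almost surely no iterate equals $0$.

On the event $(x_k,F(x_k))\to(0,0)$, all but finitely many free iterations have admissible states. Yet at each of these the conditional probability of a later escape is bounded away from zero. By (4), this event has probability zero. ■

## 6. Illustrations

**Problem 1: four branches, without perturbation.** The function $f_5$ of [17, Section 6] has the form

$$F(x)=\min_i\{b_i+\|x\|^2:x\in P_i\},\qquad(b_1,\dots,b_4)=(0,5,10,15).$$

The $P_i$ are closed convex sectors of $[-1,1]^2$ with vertex $0$. The implementation tested in [17] missed the minimizer in 61 of 1000 runs.

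Every $(\bar x,t)\in\operatorname{epi}F$ with $t>0$ is a descent pair of order $2$. Indeed, let $(x,s)\in\operatorname{epi}F$ be nearby and let $r$ be small. If $\|x\|\le r/2$, then $B(x;r)$ contains a ball of radius $cr$ in $P_1$ on which $F\le r^2/4$. Otherwise, choose $i$ with $x\in P_i$ and $b_i+\|x\|^2\le s$, and put $x'=x-rx/(2\|x\|)$. The set $P_i\cap B(x';r/4)$ contains a ball of radius $cr$, on which $F\le s-r^2/8$.

By Theorem 3.1, Algorithm 2.1 with $\rho(t)=o(t^2)$ has $f_*=0$ almost surely, from every feasible starting point. It therefore finds the lowest branch and converges to the minimizer.

**Problem 2: plumpness cannot be omitted.** Let $f(u,v)=u+\sqrt{|v|}$, $\Omega=[-1,1]^2$, and $x_0=0$. A direction can succeed from the origin only if its second coordinate is less than $\alpha_k$ in absolute value. So the algorithm never moves, with probability at least $1-2m\alpha_0/(1-\beta)$. This bound is positive for small $\alpha_0$. In that event (H3) holds, but $f^\uparrow(0;(-1,0))\le-1$.

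**Problem 3: the perturbation cannot be omitted.** On $\Omega=[-1,1]$, let $f(x)=x$ for $x\le0$ and $f(x)=1+x^4$ for $x>0$. Assumption 5.1 holds. Take $\rho(t)=t^3$, $0<x_0\le(8\gamma)^{-2}$, and $\alpha_0\le x_0/2$.

If $\alpha_k\le x_k/2$, all poll points are positive. A success then requires $\alpha_k^3<4x_k^3\alpha_k$, and so $\alpha_k<x_k/(4\gamma)$. By induction, $\alpha_k\le x_k/2$ for all $k$. The iterates are thus positive and nonincreasing, and by Theorem 4.1 they tend to $0$ almost surely. But $f_*=1>f(0)$. The cause is the critical pair $(0,1)$.

## 7. Final remarks

For definable plump functions with a bounded level set, the only obstacle to (H3) for Algorithm 2.1 is a critical pair lying above the graph. Almost every linear perturbation removes this obstacle, whatever the number of branches.

The results are asymptotic. The constants in Lemma 3.1 are very large, and we claim no useful complexity bound. That lemma also uses $\gamma>1$ and directions of variable length. We have not shown that it extends to unit directions or to directions restricted to a mesh.

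## Appendix A

We use the following facts from [6]. The domain of a definable function has a finite partition into definable $C^2$ manifolds on which the function is $C^2$. The frontier $\operatorname{cl}(X)\setminus X$ of a nonempty definable set has smaller dimension than $X$. Definable maps do not increase dimension, and discrete definable sets are finite. Below, $P_{T_xM}$ is the orthogonal projection onto the tangent space and $\nabla_M$ is the gradient along $M$.

**Generic critical pairs.** The following statement is of the type proved in [7].

**Proposition A.1.** *Let $F$ be definable and lower semicontinuous, and fix a partition of its domain as above. For almost every $a$, $F_a$ has finitely many critical pairs. If $(\bar x,t)$ is one of them, then:*

1. *$t=F_a(\bar x)$ and $0\in\hat\partial F_a(\bar x)$;*
2. *with $M$ the manifold containing $\bar x$, there is $\sigma>0$ such that $F_a$ has no Fréchet subgradient of norm less than $\sigma$ at points $x\notin M$ with $\|x-\bar x\|\le\sigma$ and $F_a(x)\le t+\sigma$;*
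3. *$\bar x$ is a nondegenerate critical point of $F_a|_M$.*

*Proof:* For each manifold $M$ of the partition, set

$$\Sigma_M=\{(x,\xi):x\in M,\ P_{T_xM}\xi=\nabla_MF(x)\},$$

$$\mathcal G_M=\{(x,\xi,F(x)):x\in M,\ \xi\in\hat\partial F(x)\}.$$

The first set is a definable $C^1$ manifold of dimension $n$. The second is a definable graph over a subset of the first, so its frontier has dimension less than $n$. Exclude every $a$ that is the $\xi$-component of a point of one of these frontiers. Exclude also the critical values of the maps $(x,\xi)\mapsto\xi$ on the $\Sigma_M$. By Sard's theorem, the excluded set is null.

Let $(\bar x,t)$ be critical for $F_a$. Then $(\bar x,a,t+\langle a,\bar x\rangle)$ lies in the closure of some $\mathcal G_M$, hence in $\mathcal G_M$. This is item 1. If item 2 failed, lower semicontinuity would place the same point in the frontier of some $\mathcal G_{M'}$ with $M'\ne M$.

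At $(\bar x,a)$, the kernel of the differential of $(x,\xi)\mapsto\xi$ on $\Sigma_M$ corresponds to the kernel of the Hessian of $F_a|_M$. This gives item 3. Nondegenerate critical points are isolated in $M$, and so there are finitely many. ■

**A stratification.** Estimates of the following kind appear in [2, 5].

**Proposition A.2.** *Let $f_i,g_i$ be finitely many definable, locally Lipschitz functions on $\mathbb R^n$. There is a finite partition of $\mathbb R^n$ into definable $C^2$ manifolds, called strata, on each of which these functions are $C^2$ and all $g_i$ and $f_i-f_j$ have constant sign. Moreover, let $h$ be one of the $f_i,g_i$, let $M$ be a stratum, and let $\bar x\in M$. As $x\to\bar x$ and $p\to\bar x$ with $p\in M$, uniformly in $\zeta\in\partial_Ch(x)$,*

$$P_{T_pM}\zeta-\nabla_Mh(p)=O(\|x-p\|), \tag{A.1}$$

$$h(x)-h(p)-\langle\zeta,x-p\rangle=o(\|x-p\|). \tag{A.2}$$

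*Proof:* By [15], finitely many definable sets admit a compatible definable $C^2$ stratification satisfying Verdier's condition, and hence Whitney's condition (b). To state these conditions, let $X$ belong to a stratum and $P$ to a stratum in its frontier, both tending to a fixed point of the latter. Verdier's condition says that unit tangent vectors at $P$ lie within $O(\|X-P\|)$ of the tangent space at $X$. Condition (b) says that $X-P$ lies within $o(\|X-P\|)$ of that space.

Apply this result to the graph of the map with components $f_i,g_i$, and to its subsets defined by the sign conditions. The map is locally Lipschitz, so the strata of its graph project diffeomorphically onto manifolds partitioning $\mathbb R^n$.

If $M$ is open, both estimates follow from smoothness. Otherwise, let $x$ lie in an open stratum, and let $e_h$ be the coordinate vector corresponding to $h$. The vector $(\nabla h(x),-e_h)$ is locally bounded and normal to the graph above $x$. Its inner products with the unit tangent vectors above $p$ give (A.1) for $\zeta=\nabla h(x)$. Its inner product with the secant gives (A.2).

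For general $x$, the set $\partial_Ch(x)$ is the convex hull of limits of such gradients [4, Theorem 2.5.1]. Both estimates pass to limits and convex combinations. ■
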